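# Appeals, Suspense, and the Manipulation of Empirical Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Sandroni constructed two tests that can expose an ignorant but strategic expert. The first passes a true theory with probability one, but it rejects only at infinity. The second rejects in finite time, but it leaves a true theory at risk of very late rejection. We ask whether a test can avoid both defects.

For Borel tests of binary data, with all theories permitted, the answer is no. We allow the tester to suspend and reinstate the expert as often as she likes, and count him as rejected if he is eventually suspended for good. Suppose that a true theory is rejected with probability at most $\varepsilon$. Suppose also that an honest expert's uncertainty about the final verdict vanishes at a rate, however slow, that is common to all theories. Then an ignorant expert can pass on every path with probability arbitrarily close to $1-\varepsilon$, and with probability one if $\varepsilon=0$. The test may use the entire theory, including its forecasts off the realized path.

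In particular, every Borel rejection test that spends its type I error on a schedule fixed in advance can be manipulated. We also determine which Borel rules for combining finite tests can expose a false expert. The impossibility disappears if the test need only be universally measurable, or if the tester knows that the data lie in a Borel set that is not $\sigma$-compact.

## 1. Introduction

A procedure for judging experts should eventually be rid of a charlatan. It should also let an honest expert learn, in reasonable time, where he stands. This paper shows that the two aims conflict when experts choose their theories strategically.

An expert, Bob, announces a probability measure $P$ on infinite sequences of zeros and ones. A tester, Alice, has committed to a set $A_P$ of sequences on which this theory passes. She protects an honest expert by arranging that

$$P(A_P)\geq 1-\varepsilon\quad\text{for every }P. \tag{1.1}$$

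Bob may know nothing about the data. Even so, he may be able to draw $P$ at random so that, on every sequence, he is likely to pass. Foster and Vohra (1998) showed that he can do this against the calibration test. Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) extended the conclusion to broad classes of tests that read only part of the theory, such as its forecasts along the realized path.

Tests that read the whole theory can do better. Dekel and Feinberg (2006) obtained a nonmanipulable test from the continuum hypothesis. Olszewski and Sandroni (2006, 2009), henceforth OS, gave an explicit one, the global category test. They also proved that a test satisfying (1.1) can be manipulated if it must accept in finite time, while a test that must reject in finite time need not be manipulable.

Their construction comes in two versions. The first satisfies (1.1) with $\varepsilon=0$. It rejects Bob when infinitely many alarms go off, and so it does not tell Alice when to stop listening to him. The second dismisses Bob at a definite date. It has $\varepsilon>0$, and the dates at which an honest expert is at risk depend on his theory and can be very remote.

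There is an obvious remedy for each defect. Alice could allow *appeals*. She would suspend Bob when the data look bad and reinstate him when they improve, hoping that every wrongful suspension is eventually reversed while a false expert can be suspended for good. Alternatively, she could tolerate a small type I error and spend it on a *schedule*, as is done in sequential clinical trials (Lan and DeMets (1983)). Neither remedy limits how much of the theory she reads.

We show that both remedies fail for Borel tests. Define the *suspense* of a theory at date $t$ as the probability, under that theory, that the best guess of the final verdict based on $t$ observations is wrong. Our main result, Proposition 4, concerns Borel tests with appeals that satisfy (1.1). If there is a sequence $r_t\to0$ such that the suspense of each theory is at most $r_t$ at infinitely many dates, then an ignorant expert can pass with probability arbitrarily close to $1-\varepsilon$. When $\varepsilon=0$ there is no suspense at all, and he can pass with probability one.

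This has a concrete consequence for Borel tests that reject in finite time. If such a test satisfies (1.1) with $\varepsilon<1$ and cannot be manipulated, then its wrongful rejections have arbitrarily heavy tails. For some true theory the date of rejection, conditional on rejection, has infinite mean. The same holds for any increasing unbounded function of that date.

We then complete the comparison of acceptance and rejection begun by OS. Let Alice run a sequence of finite tests. She may ask Bob to pass at least one of them, all of them, all but finitely many, or infinitely many. The first three requirements correspond to acceptance tests, rejection tests and the global category test. The fourth is a test with appeals, and to our knowledge it has not been studied for tests that read the whole theory. Proposition 5 settles this case and every other Borel requirement.

Our manipulability results are of a different kind from the earlier ones. They neither restrict the part of the theory that is read nor require acceptance in finite time. They also do not follow from minimax theorems for win-lose games that exclude the game of naming the larger number (Hanneke, Livni and Moran (2021), Holzman (2023)). Those theorems yield strategies with countable support, and Proposition 3 shows that such strategies can be useless here. Verdicts that stabilize in the limit are familiar from formal learning theory (Kelly (1996)) and from topological criteria for consistent testing (Dembo and Peres (1994), Boeken et al. (2026)). In that work the hypothesis is not chosen strategically.

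Section 2 gives the definitions and two nonmanipulable tests. Section 3 studies appeals, and Section 4 studies suspense. Section 5 classifies rules for combining finite tests. Section 6 describes two ways around the impossibility, and Section 7 concludes. Section 8 contains the proofs.

## 2. Empirical Tests

Let $N=\{1,2,\dots\}$ be the set of dates. Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, with the product topology. We write $s|t$ for the first $t$ outcomes of a path $s$, and $C(h)$ for the cylinder of paths that extend a finite history $h$. The finite algebra $\Im_t$ consists of the events determined by the first $t$ outcomes.

A *theory* is an element of $\Delta(\Omega)$, the set of Borel probability measures on $\Omega$. This set is compact and metrizable in the weak\*-topology. We call a measure a *process* when we think of it as generating the data. A *random generator of theories* is a Borel probability measure $\zeta$ on $\Delta(\Omega)$.

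**Definition 1.** *A test is a function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$ that is Borel in each variable separately. It is a Borel test if it is jointly Borel.*

The *acceptance set* of $P$ is $A_P=\{s: T(s,P)=1\}$, and the *rejection set* is $R_P=\Omega-A_P$. The test *does not reject the truth with probability $1-\varepsilon$* if (1.1) holds. Calibration tests and the global category test are Borel.

**Definition 2.** *A test can be ignorantly passed with probability $v$ if there is a generator $\zeta$ such that*
$$\zeta\{P: T(s,P)=1\}\geq v\quad\text{for every }s\in\Omega. \tag{2.1}$$
*It cannot be manipulated if, for every $\zeta$, the left side of (2.1) is zero on some path. It is effective at level $\varepsilon\in[0,1)$ if it satisfies (1.1) and cannot be manipulated.*

As in OS, $T$ is an *acceptance test* if every $A_P$ is open, a *rejection test* if every $R_P$ is open, and a *finite test* if it is both. Proposition 1 of OS (2006) states that an acceptance test satisfying (1.1) can be ignorantly passed with probability $1-\varepsilon-\delta$, for every $\delta\in(0,1-\varepsilon]$.

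### 2.1. Two effective tests

The following simplified form of the OS construction will serve as a benchmark. Let $g_k(s)$ be the date of the $k$-th one in $s$, with $g_k(s)=\infty$ if there is no such date. Let $n_k(P)$ be the least $n\in N$ such that
$$P(n<g_k<\infty)\leq 2^{-k}.$$
If $n_k(P)<g_k(s)<\infty$, we say that *alarm $k$ sounds* at date $g_k(s)$. So an alarm reports that the $k$-th one arrived surprisingly late.

The test $T^\infty$ rejects if infinitely many alarms sound. For $K\in N$, the rejection test $T^K$ rejects if some alarm $k>K$ sounds.

**Proposition 1** (after OS). *The tests $T^\infty$ and $T^K$ are Borel. They are effective at levels $0$ and $2^{-K}$, respectively.*

### 2.2. Appeals

**Definition 3.** *A test $T$ is a test with appeals if there are provisional verdicts $V(h,P)\in\{0,1\}$, one for each finite history and theory, such that*
$$T(s,P)=0\quad\text{if and only if}\quad V(s|t,P)=0\text{ for all sufficiently large }t.$$

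Bob is suspended while $V=0$ and in good standing while $V=1$. He is rejected if some suspension is never lifted. Alice need not know, at any date, that the current suspension is the last one.

A test has this form exactly when each acceptance set is a $G_\delta$, that is, a countable intersection of open sets (Lemma 1). Equivalently, each rejection set is an $F_\sigma$, a countable union of closed sets. Thus tests with appeals include all acceptance tests and all rejection tests.

## 3. Manipulating Tests with Appeals

Let
$$u(\zeta,Q)=\int Q(A_P)\,d\zeta(P)$$
be Bob's chance of passing a Borel test when he uses $\zeta$ and the data are generated by $Q$.

**Proposition 2.** *Let $T$ be a Borel test with appeals, let $\Lambda\subseteq\Delta(\Omega)$ be a nonempty Borel set, and let $v\in[0,1]$. The following are equivalent.*

*(a) Some generator $\zeta$ with $\zeta(\Lambda)=1$ satisfies (2.1).*

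*(b) For every countable set $M$ of processes, some generator $\zeta$ with $\zeta(\Lambda)=1$ satisfies $u(\zeta,Q)\geq v$ for all $Q\in M$.*

Condition (b) describes an expert who has been handed a countable list containing the true process. If every such list would enable him to pass, then he can pass with no list at all. This fails for $T^\infty$. Bob passes that test under every process on a list by announcing a mixture of them, yet the test cannot be manipulated.

**Corollary 1.** *Let $T$ be a Borel test with appeals and $\Lambda$ a nonempty Borel set of theories. Exactly one of the following holds.*

*(i) Some generator $\zeta$ with $\zeta(\Lambda)=1$ passes with probability one on every path.*

*(ii) There is a process $Q$ such that $Q(R_P)>0$ for every $P\in\Lambda$.*

*In particular, if $T$ does not reject the truth with probability one, then it can be ignorantly passed with probability one. For any theory $P_0$ and any $\delta\in(0,1]$, Bob can do so using only theories of the form $(1-\delta)P_0+\delta Q$.*

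So if wrongful suspensions are almost surely lifted, then an ignorant expert can arrange for all of his suspensions to be lifted too. An arbitrarily small perturbation of his favorite theory is enough.

The corollary also applies to running scores. Let $S(h,P)$ be real-valued and Borel in $P$. Suppose that every true theory achieves $\limsup_t S(s|t,P)\geq0$ almost surely. This condition defines a $G_\delta$ set of paths, so an ignorant expert achieves it almost surely on every path. The corresponding statement for $\liminf$ is false: let the score be $-1$ at alarm dates and $0$ otherwise.

Against acceptance tests, OS need only generators with finite support. Corollary 1 requires more randomization.

**Proposition 3.** *There is a Borel test with appeals that does not reject the truth with probability one and has the following property: for every countable set of theories, there is a path on which all of them are rejected.*

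### 3.1. Intuition of Proposition 2

Being in good standing at least $k$ times is an open condition on the path. So, for each $k$, Fan's minimax theorem gives a generator that meets it with probability almost $v$. The difficulty is in letting $k$ grow. OS (2006, Section 5) point out that a limit of generators that delay rejection need not delay it.

We replace compactness with Baire's theorem. First we give the theories a finer topology, adapted to the test. Some open sets of generators are defeated entirely by a countable list of processes. The topology has a countable base, so a single list defeats all these open sets. Near any generator that survives this list, there is a generator that also survives any one additional process. Fan's theorem can therefore be applied inside every neighborhood. The generators that work at stage $k$ are then open and dense in the closure of the survivors, and a generic point of that closure works at all stages.

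## 4. Limiting Suspense

By Corollary 1, a Borel test with appeals must risk rejecting the truth if it is to be effective. We now ask how soon an honest expert can learn whether this will happen to him.

**Definition 4.** *The suspense of a theory $P$ at date $t$ is*
$$d_t(P)=\min_{C\in\Im_t}P(R_P\,\triangle\, C),$$
*where $\triangle$ denotes symmetric difference. A test limits suspense if there is a sequence $r_t\to0$ such that, for every $P$, the inequality $d_t(P)\leq r_t$ holds for infinitely many $t$.*

For every test and every theory, $d_t(P)$ decreases to zero, because Borel sets can be approximated in measure by finite unions of cylinders. Definition 4 asks only for a common rate. The rate may be arbitrarily slow, and the dates at which it is met may depend on the theory. A test with no type I error has $d_t(P)=0$ throughout.

**Proposition 4.** *Fix $\varepsilon\in[0,1)$ and $\delta\in(0,1-\varepsilon)$. Let $T$ be a Borel test with appeals that limits suspense and does not reject the truth with probability $1-\varepsilon$. Then $T$ can be ignorantly passed with probability $1-\varepsilon-\delta$.*

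None of the three structural assumptions can be dropped. The test $T^\infty$ is Borel and limits suspense. The test $T^K$ is a Borel test with appeals. Proposition 6 gives a non-Borel test with appeals that limits suspense. All three are effective.

For a rejection test, let $\theta_P(s)$ be the first date $t$ at which $C(s|t)\subseteq R_P$, with $\theta_P(s)=\infty$ on $A_P$.

**Corollary 2.** *Fix $\varepsilon$ and $\delta$ as in Proposition 4. A Borel rejection test satisfying (1.1) can be ignorantly passed with probability $1-\varepsilon-\delta$ under either of the following conditions.*

*(a) $\sup_P P(t<\theta_P<\infty)\to0$ as $t\to\infty$.*

*(b) There is a nondecreasing unbounded function $\phi:N\to(0,\infty)$ such that $\int_{R_P}\phi(\theta_P)\,dP<\infty$ for every $P$.*

*Moreover, if a Borel rejection test is effective at level $\varepsilon$, then for every sequence $r_t\to0$ there is a theory $P$ with $P(t<\theta_P<\infty)>r_t$ for all sufficiently large $t$.*

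Condition (a) holds whenever Alice divides her type I error among the dates before she sees the theory. Condition (b) requires no bound that is uniform across theories.

There is also a consequence for tests, like $T^\infty$, that reject only when infinitely many alarms sound.

**Corollary 3.** *Fix dates $t_1<t_2<\cdots$ and numbers $\varepsilon_k\geq0$ with $\sum_k\varepsilon_k<\infty$. For every $k$ and $P$, let $E^k_P\in\Im_{t_k}$ satisfy $P(E_P^k)\leq\varepsilon_k$, and assume that $\{(s,P):s\in E_P^k\}$ is Borel. Then, for every $\delta\in(0,1)$, the test that rejects when infinitely many of the events $E_P^k$ occur can be ignorantly passed with probability $1-\delta$.*

Thus it is essential to the test $T^\infty$ that its alarms have no deadlines fixed in advance.

### 4.1. Intuition of Proposition 4

Suppose that Nature defeats Bob with a sequence of processes $Q_n\to Q$, in the sense that every theory is likely to be rejected under $Q_n$ once $n$ is large. Consider a theory $P$ that puts most of its weight on $Q$ and the rest on a sparse subsequence of the $Q_n$. By (1.1), this theory is likely to pass under $Q$.

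Suppose the verdict can be guessed at date $t$ with a $P$-probability of error far below the weight of $Q_n$. Then the guess is also accurate under $Q_n$. If $Q_n$ and $Q$ nearly agree up to date $t$, the guess has nearly the same distribution under both. So $P$ is likely to pass under $Q_n$, which is a contradiction. The common rate $r_t$ allows the subsequence to be chosen before $P$ is known.

In general Nature may need limits of limits, and so on. Lemma 2 shows that, for Borel tests with appeals, these iterated limits can be arranged in a tree. We then run the argument at every node of the tree.

## 5. Combining Finite Tests

A *rule* is a set $F\subseteq\{0,1\}^\infty$ of acceptable sequences of verdicts.

**Definition 5.** *A test $T$ follows the rule $F$ if there are finite tests $T_1,T_2,\dots$ such that $T(s,P)=1$ exactly when $(T_1(s,P),T_2(s,P),\dots)\in F$.*

**Proposition 5.** *Let $F$ be a Borel rule, and consider Borel tests that follow $F$.*

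*(a) If $F$ is open, no such test is effective at any level $\varepsilon\in[0,1)$.*

*(b) If $F$ is a $G_\delta$ and is not open, then for every $\varepsilon\in(0,1)$ some such test is effective at level $\varepsilon$, but none is effective at level $0$.*

*(c) If $F$ is not a $G_\delta$, some such test is effective at level $0$.*

Part (a) is the result of OS on acceptance tests. To illustrate the other two parts, let Alice track the fraction of finite tests that Bob has passed. If she requires its upper limit to be at least $0.99$, she cannot expose a false expert without risking a true one. If she requires its lower limit to be at least $0.01$, she can. Indeed, the first rule is a $G_\delta$. The second is dense and of first category, so it is not a $G_\delta$.

## 6. Two Ways Around the Impossibility

### 6.1. Tests that are not Borel

The theorem of OS on acceptance tests needs no measurability in the theory. One might expect the same of Corollary 1, but this is not so.

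**Proposition 6.** *There is a test with appeals that is effective at level $0$. It is Borel in each variable separately and universally measurable on $\Omega\times\Delta(\Omega)$.*

The proof uses a Hausdorff gap and needs only the usual axioms of set theory, including choice. It attaches a countable ordinal to every theory and to every path, and rejects the theory when the path has the larger ordinal. Non-Borel tests built from small uncountable sets appear in Dekel and Feinberg (2006) and Shmaya (2008). The additional feature here is that the rejection sets are $F_\sigma$. By Corollary 1, no Borel test has the same properties.

### 6.2. Excluding some paths

Suppose Alice knows that the path lies in a nonempty Borel set $X\subseteq\Omega$. A *test on $X$* is defined for paths in $X$ and theories with $P(X)=1$. All earlier definitions are read with these restrictions. In particular, a false expert must be exposed on a path in $X$.

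**Proposition 7.** *There is a Borel test with appeals on $X$ that is effective at level $0$ if and only if $X$ is not $\sigma$-compact.*

For example, let Alice know only that the outcome 1 will occur infinitely often. This excludes countably many paths. She can then suspend Bob whenever the most recent 1 set off an alarm. An honest expert is almost surely reinstated, because another 1 always arrives and only finitely many alarms sound. A false expert is suspended for good on the path constructed in the proof of Proposition 1.

## 7. Conclusion

An ignorant expert can be exposed by a test that reads his whole theory. When all theories and paths are possible, a Borel test that does so has one of two defects. Either its rejections cannot be expressed as suspensions that eventually become permanent, or it keeps some honest experts in suspense for longer than any prescribed rate allows. Each of the two benchmark tests has exactly one of these defects.

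## 8. Proofs

We use the following published results. Numbers in parentheses refer to Kechris (1995).

**(A)** *Fan (1953).* Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a nonempty convex set. If $f:X\times Y\to\mathbb R$ is lower semicontinuous and convex in $x$, and concave in $y$, then $\min_x\sup_y f=\sup_y\min_x f$.

**(B)** Given countably many Borel subsets of a Polish space, there is a finer Polish topology, with the same Borel sets, in which they are all open and closed (13.1, 13.3). Hence countably many real Borel functions can be made continuous. Every nonempty Polish space is a continuous image of $N^N$ (7.9). If $G$ is Polish, then $\Delta(G)$ is Polish in the weak topology, and it is compact if $G$ is (17.22, 17.23).

**(C)** Let $G$ be Polish. A Borel subset of $G\times\Omega$ whose sections in $\Omega$ are $\sigma$-compact is a countable union of Borel sets with compact sections (Saint Raymond, 35.46). A Borel subset whose sections are open has the form $\bigcup_h B_h\times C(h)$, with each $B_h$ Borel (Kunugui and Novikov, 28.7).

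**(D)** *Wadge (22.10).* Let $F\subseteq\Omega$ be Borel. If $F$ is not open, every closed subset of $\Omega$ is the preimage of $F$ under a continuous map $\Omega\to\Omega$. If $F$ is not a $G_\delta$, the same holds for every $F_\sigma$ subset of $\Omega$.

**(E)** *Hurewicz (21.18).* A Borel subset of $\Omega$ that is not $\sigma$-compact has a relatively closed subset homeomorphic to $N^N$.

**(F)** *Hausdorff (1936); see Scheepers (1993).* There are sets $a_\alpha,b_\alpha\subseteq N$, indexed by the countable ordinals, with the following properties. If $\alpha<\beta$, then $a_\alpha-a_\beta$ and $b_\alpha-b_\beta$ are finite. Every $a_\alpha\cap b_\beta$ is finite. For every $\beta$ and $n$, only finitely many $\alpha<\beta$ satisfy $a_\alpha\cap b_\beta\subseteq\{1,\dots,n\}$.

**Proof of Proposition 1:** The events $\{n<g_k<\infty\}$ decrease to the empty set as $n$ grows. So $n_k(P)$ is finite, and it is a Borel function of $P$. Both tests are therefore Borel. Alarm $k$ has $P$-probability at most $2^{-k}$. The Borel–Cantelli lemma and the union bound give the stated type I errors.

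Given $\zeta$, choose $m_1<m_2<\cdots$ with $\zeta\{P:n_k(P)\geq m_k\}\leq2^{-k}$. Let $s$ have its ones exactly at the dates $m_k$. By the Borel–Cantelli lemma, for $\zeta$-almost every $P$ all but finitely many alarms sound on $s$. Both tests then reject. ■

**Lemma 1.** *A set $A\subseteq\Omega$ is a $G_\delta$ if and only if $A=\{s:V(s|t)=1\text{ for infinitely many }t\}$ for some function $V$ from finite histories to $\{0,1\}$.*

**Proof:** A set of this form equals $\bigcap_n\bigcup_{t\geq n}\{s:V(s|t)=1\}$, which is a $G_\delta$. Conversely, let $A=\bigcap_kU_k$, where $\Omega=U_0\supseteq U_1\supseteq\cdots$ are open. For a history $h$ of length $t$, let $\kappa(h)$ be the largest $k\leq t$ with $C(h)\subseteq U_k$. The sequence $\kappa(s|t)$ is nondecreasing, and it is unbounded exactly when $s\in A$. Put $V(s|t)=1$ if and only if $\kappa(s|t)>\kappa(s|t-1)$. ■

**Proof of Proposition 2:** By Fubini's theorem, (a) implies (b). Assume (b).

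*Step 1: A topology adapted to the test.* By Lemma 1, every rejection set is $\sigma$-compact. By (C), the set $\{(P,s):T(s,P)=1\}$ is the intersection of a decreasing sequence of sets
$$U_k=\bigcup_hB_{k,h}\times C(h),$$
with each $B_{k,h}$ Borel. Use (B) to make $\Lambda$ and all the sets $B_{k,h}$ open and closed. Let $G$ be $\Lambda$ with this topology. Then $Z=\Delta(G)$ is Polish, and its elements are exactly the generators with $\zeta(\Lambda)=1$.

Put $u_k(\zeta,Q)=(\zeta\times Q)(U_k)$. This function is affine in each variable, and $u_k$ decreases to $u$. The set $U_k\cap(G\times\Omega)$ is open in $G\times\Omega$. The map $(\zeta,Q)\mapsto\zeta\times Q$ is weakly continuous, and the probability of an open set is lower semicontinuous (Billingsley (1999), Theorems 2.8 and 2.1). Hence $u_k$ is jointly lower semicontinuous on $Z\times\Delta(\Omega)$, where the second factor keeps its weak\*-topology. That factor is compact, so
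$$W_k=\Big\{\zeta\in Z:\min_Qu_k(\zeta,Q)>v-\tfrac1k\Big\}$$
is open in $Z$.

*Step 2: One list of processes.* For countable $M\subseteq\Delta(\Omega)$, let
$$Z_M=\{\zeta\in Z:u(\zeta,Q)\geq v\text{ for all }Q\in M\}.$$
This set is convex, and it is nonempty by (b). The usual basic neighborhoods of the weak topology are convex, and $Z$ is second countable. So $Z$ has a countable base $\mathcal O$ of convex open sets.

For each $O\in\mathcal O$, choose a countable set $M_O$ with $O\cap Z_{M_O}=\emptyset$ if there is one. Otherwise let $M_O=\emptyset$. Put $M^*=\bigcup_OM_O$ and $Z^*=Z_{M^*}$. The set $M^*$ is countable, so $Z^*$ is nonempty. (Discarding all small basic open sets at once is a standard device in descriptive set theory; see, for example, Solecki (1994).)

If $O\in\mathcal O$ meets $Z^*$, then it meets $Z_{M_O}$. By the choice of $M_O$, it then meets $Z_M$ for every countable $M$. Taking $M=M^*\cup\{Q\}$ gives
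$$\text{for every }Q\text{ there is }\zeta\in O\cap Z^*\text{ with }u(\zeta,Q)\geq v. \tag{8.1}$$

*Step 3: Baire's theorem.* Let $Y$ be the closure of $Z^*$ in $Z$. It is a nonempty Polish space. Suppose $O\in\mathcal O$ meets $Y$. Then $O\cap Z^*$ is nonempty and convex. By (A), (8.1) and the inequality $u_k\geq u$,
$$\sup_{\zeta\in O\cap Z^*}\min_Qu_k(\zeta,Q)=\min_Q\sup_{\zeta\in O\cap Z^*}u_k(\zeta,Q)\geq v.$$
So $O\cap Y$ meets $W_k$. Hence each $W_k\cap Y$ is open and dense in $Y$, and some $\zeta$ belongs to every $W_k$.

For a path $s$, let $\delta_s$ be the point mass at $s$. Then
$$\zeta\{P:T(s,P)=1\}=\lim_ku_k(\zeta,\delta_s)\geq v.\qquad■$$

**Proof of Corollary 1:** If (i) holds, Fubini's theorem gives $\int Q(R_P)\,d\zeta(P)=0$ for every $Q$, so (ii) fails.

Suppose (ii) fails. Given processes $Q_1,Q_2,\dots$, let $Q=\sum_n2^{-n}Q_n$. Some $P\in\Lambda$ has $Q(R_P)=0$, and so $Q_n(A_P)=1$ for all $n$. Proposition 2, with $v=1$, gives (i).

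For the last claims, take the compact set $\Lambda=\{(1-\delta)P_0+\delta Q:Q\in\Delta(\Omega)\}$. Given $Q$, the theory $P=(1-\delta)P_0+\delta Q$ satisfies $\delta Q(R_P)\leq P(R_P)=0$. So (ii) fails. ■

**Proof of Proposition 3:** Fix a Borel injection $P\mapsto x_P$ of $\Delta(\Omega)$ into $\Omega$, and a bijection $e$ from finite histories to $N$. Let $N_P=\{e(x_P|n):n\in N\}$. These sets are infinite, and the sets of two distinct theories have finite intersection.

Let $y_P(h)$ be the least outcome $y$ with $P(C(h,y))\leq P(C(h))/2$. Reject $P$ on $s$ if, at all but finitely many dates $t\in N_P$, the outcome at $t$ is $y_P(s|t-1)$. This test is Borel and its rejection sets are $F_\sigma$. The outcomes agree with $y_P$ at any $j$ specified dates with $P$-probability at most $2^{-j}$. Hence $P(R_P)=0$.

Given distinct theories $P_1,P_2,\dots$, let $N_i'=N_{P_i}-\bigcup_{j<i}N_{P_j}$. These sets are disjoint, and $N_{P_i}-N_i'$ is finite. Define $s$ recursively. Its outcome is $y_{P_i}(s|t-1)$ at dates $t\in N_i'$, and $0$ at all other dates. Every $P_i$ is rejected on $s$. ■

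In the next lemma, $\sigma$ and $\tau$ denote finite sequences of natural numbers, possibly empty. We write $|\tau|$ for the length of $\tau$, and $\tau n$ for $\tau$ followed by $n$. Inequalities between sequences are coordinatewise. The use of the compact sets $\{b:b\leq a\}$ is borrowed from the classical theory of analytic sets.

**Lemma 2.** *Let $c\in(0,1)$, and let $T$ be a Borel test with appeals that cannot be ignorantly passed with probability $1-c$. There are a surjection $\pi:N^N\to\Delta(\Omega)$ and processes $Q_\tau$, one for each finite sequence $\tau$, such that:*

*(a) for every $\tau$, $Q_{\tau n}\to Q_\tau$ in the weak\*-topology as $n\to\infty$;*

*(b) if $a,b\in N^N$ and $b\leq a$, then $Q_{a|n}(R_{\pi(b)})>c$ for all sufficiently large $n$.*

**Proof:** By Proposition 2, there is a countable set $M$ of processes such that
$$\text{for every }\zeta\text{ there is }Q\in M\text{ with }\int Q(R_P)\,d\zeta(P)>c. \tag{8.2}$$
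For $Q\in M$, the function $P\mapsto Q(R_P)$ is Borel. By (B), give $\Delta(\Omega)$ a finer Polish topology, with the same Borel sets, that makes all these functions continuous. Call this space $G$, and let $\pi:N^N\to G$ be a continuous surjection. Let $H$ be the set of finite convex combinations of elements of $M$. The function $P\mapsto Q(R_P)$ is continuous on $G$ for every $Q\in H$.

Call a sequence $\sigma$ of length $n$ *decisive* if there is a process $Q$, called a *witness*, such that
$$Q(R_{\pi(b)})>c\quad\text{for every }b\in N^N\text{ with }b|n\leq\sigma.$$
A witness for $\sigma$ is also a witness for every extension of $\sigma$.

*Step 1: Every $a\in N^N$ has a decisive initial segment.* The set $K_a=\pi(\{b:b\leq a\})$ is compact in $G$. Consider
$$f(\zeta,Q)=\int Q(R_P)\,d\zeta(P)$$
on $\Delta(K_a)\times H$. It is continuous in $\zeta$ and affine in each variable. The function $\sup_Qf(\cdot,Q)$ is lower semicontinuous, so it attains its minimum on $\Delta(K_a)$. By (8.2), this minimum exceeds $c$. By (A), some $Q\in H$ satisfies $Q(R_P)>c$ for all $P\in K_a$.

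The set $D=\{b:Q(R_{\pi(b)})\leq c\}$ is closed and contains no $b\leq a$. Suppose that for each $n$ there is $b^n\in D$ with $b^n|n\leq a|n$. A diagonal argument gives a subsequence converging to some $b\leq a$. Then $b\in D$, a contradiction. So $Q$ is a witness for some $a|n$.

*Step 2: Limits.* For each decisive sequence that has no decisive proper initial segment, fix a witness. If $\sigma$ is decisive, let $Q'_\sigma$ be the witness fixed for its shortest decisive initial segment, and let $I_\sigma=N$.

By Step 1, the sequences that are not decisive form a tree with no infinite branch. So we may define $Q'_\sigma$ on this tree by well-founded recursion. Once $Q'_{\sigma n}$ is defined for all $n$, choose an infinite set $I_\sigma\subseteq N$ along which these processes converge in the weak\*-topology, and let $Q'_\sigma$ be the limit. For every $\sigma$, decisive or not, we now have $Q'_{\sigma n}\to Q'_\sigma$ along $I_\sigma$.

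*Step 3: Relabeling.* Let $\iota(\emptyset)=\emptyset$. Let $\iota(\tau j)$ be $\iota(\tau)$ followed by the $j$-th smallest element of $I_{\iota(\tau)}$. Put $Q_\tau=Q'_{\iota(\tau)}$. Then (a) holds.

Let $b\leq a$. The sequences $\iota(a|n)$ are the initial segments of some $a'\geq a\geq b$. By Step 1, $a'|n$ is decisive for all large $n$. For such $n$, the process $Q_{a|n}=Q'_{a'|n}$ is a witness for $a'|n$. This proves (b). ■

**Proof of Proposition 4:** Let $c=\varepsilon+\delta$, and suppose that $T$ cannot be ignorantly passed with probability $1-c$. Take $\pi$ and $(Q_\tau)$ from Lemma 2, and $(r_t)$ from Definition 4. Choose $\eta\in(0,1)$ with
$$\frac{\varepsilon}{1-\eta}+2\eta\leq c,$$
and put $\eta_\tau=\eta\,2^{-|\tau|-1}$.

*Step 1: A theory.* Choose positive weights $w_{\tau,j}$, indexed by all finite sequences $\tau$ and all $j\in N$, with $\sum_{\tau,j}w_{\tau,j}=\eta/2$. For each $\tau$, choose dates $t(\tau,1)<t(\tau,2)<\cdots$ such that
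$$r_t\leq\eta_\tau w_{\tau,j}\quad\text{for all }t\geq t(\tau,j). \tag{8.3}$$
Each algebra $\Im_t$ consists of finitely many sets that are both open and closed. So, by Lemma 2(a), we can choose $n(\tau,j)\geq j$ such that
$$|Q_{\tau\,n(\tau,j)}(C)-Q_\tau(C)|\leq\eta_\tau\quad\text{for all }C\in\Im_{t(\tau,j+1)}. \tag{8.4}$$
Define the theory
$$P=(1-\eta)Q_\emptyset+\sum_{\tau,j}w_{\tau,j}\big(Q_\tau+Q_{\tau\,n(\tau,j)}\big),$$
and write $R=R_P$. Since $P(R)\leq\varepsilon$,
$$Q_\emptyset(R)\leq\frac{\varepsilon}{1-\eta}. \tag{8.5}$$

*Step 2: For every $\tau$ and every $m\in N$, there is $n\geq m$ with*
$$Q_{\tau n}(R)\leq Q_\tau(R)+2\eta_\tau. \tag{8.6}$$
Since $T$ limits suspense, there are a date $t\geq t(\tau,m)$ and an event $C\in\Im_t$ with $P(R\triangle C)\leq r_t$. Let $j\geq m$ satisfy $t(\tau,j)\leq t<t(\tau,j+1)$, and let $n=n(\tau,j)\geq m$. We have $P\geq w_{\tau,j}(Q_\tau+Q_{\tau n})$, so (8.3) gives
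$$Q_\tau(R\triangle C)+Q_{\tau n}(R\triangle C)\leq\eta_\tau.$$
Also $C\in\Im_{t(\tau,j+1)}$, so (8.4) applies to $C$. Hence
$$Q_{\tau n}(R)-Q_\tau(R)\leq Q_{\tau n}(C)-Q_\tau(C)+Q_{\tau n}(R\triangle C)+Q_\tau(R\triangle C)\leq2\eta_\tau.$$

*Step 3: A contradiction.* Choose $b\in N^N$ with $\pi(b)=P$. Define $a\in N^N$ recursively. Given $a|k$, apply Step 2 with $\tau=a|k$ and $m=b_{k+1}$, and let $a_{k+1}$ be the resulting $n$. Then $a\geq b$. By (8.5) and (8.6), for every $n$,
$$Q_{a|n}(R_{\pi(b)})\leq\frac{\varepsilon}{1-\eta}+\sum_{k=0}^{n-1}\eta\,2^{-k}\leq c.$$
This contradicts Lemma 2(b). ■

**Proof of Corollary 2:** A rejection test is a test with appeals. The event $\{\theta_P\leq t\}$ belongs to $\Im_t$, so
$$d_t(P)\leq P(t<\theta_P<\infty).$$
Under (a), the test therefore limits suspense. Under (b),
$$\phi(t)\,P(t<\theta_P<\infty)\leq\int_{\{t<\theta_P<\infty\}}\phi(\theta_P)\,dP\longrightarrow0,$$
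so it limits suspense with $r_t=1/\phi(t)$. In both cases Proposition 4 applies.

If the last claim failed for some sequence $r_t\to0$, the test would limit suspense. It could then be ignorantly passed with positive probability, and so it would not be effective. ■

**Proof of Corollary 3:** Choose $K$ with $\sum_{k\geq K}\varepsilon_k\leq\delta/2$. Consider the Borel rejection test with $R_P=\bigcup_{k\geq K}E_P^k$. Its type I error is at most $\delta/2$, and
$$d_t(P)\leq\sum_{k:\,t_k>t}\varepsilon_k\longrightarrow0.$$
By Proposition 4, it can be ignorantly passed with probability $1-\delta$. Whenever it is passed, only finitely many of the events $E_P^k$ occur. ■

**Proof of Proposition 5:** If $T$ follows $F$, each acceptance set is the preimage of $F$ under the continuous map $s\mapsto(T_k(s,P))_{k\in N}$. If $F$ is open, $T$ is an acceptance test, and (a) follows from Proposition 1 of OS (2006). If $F$ is a $G_\delta$, then $T$ is a test with appeals, and the negative part of (b) follows from Corollary 1.

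For (c), let $\psi_P(s)\in\Omega$ have a one at exactly the dates at which an alarm sounds. Its $t$-th coordinate depends only on $s|t$, so $\psi_P$ is continuous. By (D), there is a continuous $\chi:\Omega\to\Omega$ such that $\chi^{-1}(F)$ is the set of sequences with finitely many ones. Let $T_k(s,P)$ be the $k$-th coordinate of $\chi(\psi_P(s))$. These are finite Borel tests, and they show that $T^\infty$ follows $F$.

For the positive part of (b), choose $K$ with $2^{-K}\leq\varepsilon$. Let $\psi_P$ record only the alarms $k>K$. By (D), choose a continuous $\chi$ with $\chi^{-1}(F)=\{(0,0,\dots)\}$. The same construction shows that $T^K$ follows $F$. Proposition 1 completes the proof. ■

**Proof of Proposition 6:** Identify a path with the set of dates at which it has a one. Take the sets in (F), and let
$$F_\alpha=\{s:\ a_\alpha-s\text{ and }s\cap b_\alpha\text{ are finite}\}.$$
The sets $F_\alpha$ decrease with $\alpha$, and $a_\alpha\in F_\alpha$. Each $F_\alpha$ is the union over $n$ of the closed sets
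$$F_{\alpha,n}=\{s:\ (a_\alpha-s)\cup(s\cap b_\alpha)\subseteq\{1,\dots,n\}\}.$$

*Step 1: For every $P$ there is $\alpha$ with $P(F_\alpha)=0$.* This is the classical reason why a Hausdorff gap has universal measure zero (see Miller (1984)). We include a proof.

Suppose the claim fails. Then there are $n,m\in N$ and an uncountable set $I$ of countable ordinals such that $P(F_{\alpha,n})>1/m$ for all $\alpha\in I$. If $F_{\alpha,n}$ meets $F_{\beta,n}$, then $a_\alpha\cap b_\beta\subseteq\{1,\dots,n\}$. By (F), for each $\beta$ this happens for only finitely many $\alpha<\beta$.

Choose infinite sets $I_1,\dots,I_m\subseteq I$ such that every element of $I_i$ lies below every element of $I_{i+1}$. Pick $\beta_m\in I_m$, then $\beta_{m-1}\in I_{m-1}$, and so on. At each stage only finitely many choices give a set $F_{\beta_i,n}$ that meets one already chosen, and we avoid these. We obtain $m$ disjoint sets, each of probability greater than $1/m$, which is impossible.

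*Step 2: The test.* Let $\alpha(P)$ be the least ordinal with $P(F_{\alpha(P)})=0$, and put $R_P=F_{\alpha(P)}$. This set is a $P$-null $F_\sigma$. So, by Lemma 1, the test has appeals, and it has no type I error.

A path $s$ lies in $F_\beta$ exactly when $\beta<\alpha(\delta_s)$. Hence
$$\{P:T(s,P)=0\}=\bigcup_{\beta<\alpha(\delta_s)}\{P:P(F_\beta)=0\}.$$
This is a countable union of Borel sets, so $T$ is Borel in each variable.

Given $\zeta$, let $\bar P=\int P\,d\zeta(P)$ and $\alpha=\alpha(\bar P)$. The Borel set $B=\{P:P(F_\alpha)=0\}$ has $\zeta(B)=1$. For $P\in B$ we have $\alpha(P)\leq\alpha$, and so $F_\alpha\subseteq R_P$. Thus $\zeta$ is rejected with probability one on every path in the nonempty set $F_\alpha$.

Finally, the restriction of $T$ to $\Omega\times B$ is Borel, because on this set rejection is the event
$$\bigcup_{\beta\leq\alpha}F_\beta\times\{P:P(F_\beta)=0\}.$$
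Given any Borel probability measure on $\Omega\times\Delta(\Omega)$, apply this with $\zeta$ equal to its second marginal. It follows that $T$ is universally measurable. ■

**Proof of Proposition 7:** Suppose $X$ is $\sigma$-compact. Let $T$ be a Borel test with appeals on $X$ that has no type I error, and let $\Lambda=\{P:P(X)=1\}$. Extend $T$ by accepting whenever $s\notin X$ or $P\notin\Lambda$. Each rejection set is a relative $F_\sigma$ in $X$, and hence is $\sigma$-compact. So the extension is a Borel test with appeals.

Given $Q$, let $P=Q(\cdot\mid X)$ if $Q(X)>0$, and let $P\in\Lambda$ be arbitrary otherwise. In both cases $Q(R_P)=0$. By Corollary 1, a generator concentrated on $\Lambda$ passes with probability one on every path. So $T$ is not effective.

Suppose $X$ is not $\sigma$-compact. By (E), there are a relatively closed set $Y\subseteq X$ and a homeomorphism $s\mapsto(\gamma_k(s))_{k\in N}$ of $Y$ onto $N^N$. Let $\nu_k(P)$ be the least $n$ with $P\{s\in Y:\gamma_k(s)>n\}\leq2^{-k}$, and put
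$$R_P=\{s\in Y:\gamma_k(s)>\nu_k(P)\text{ for all but finitely many }k\}.$$
This defines a Borel test on $X$. Each $R_P$ is a relative $F_\sigma$ in $X$, so each acceptance set is the intersection of $X$ with a $G_\delta$. By Lemma 1, the test has appeals. By the Borel–Cantelli lemma, $P(R_P)=0$.

Given $\zeta$, choose $m_k$ with $\zeta\{P:\nu_k(P)\geq m_k\}\leq2^{-k}$. Take $s\in Y$ with $\gamma_k(s)=m_k$ for all $k$. By the Borel–Cantelli lemma again, $s\in R_P$ for $\zeta$-almost every $P$. ■
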